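\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P_0}
\newcommand{\ediv}{\epsilon^*_{\mathrm{div}}}
\newcommand{\ebdd}{\epsilon^*_{\mathrm{bdd}}}
\setlist{nosep}

\title{Does Self-Play Need Memory?\\ Position Can Replace the Stored Parent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much training error can a self-play curriculum tolerate when the prover may forget? On the $3$-regular tree with edges
subdivided into paths of length $L$, \citet{jiang} showed that memoryless curricula of fixed radius tolerate only order $L^{-2}$,
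the order of the spectral gap, while one stored parent per sample gives order $L^{-1}$. That paper asks whether the spectral gap
governs memoryless curricula on every graph of bounded degree. We show that it does not. Attach a leaf to every $\ell$-th vertex of
each path, with $\ell\ge3$ odd. The leaves indicate no direction and the gap remains $O(L^{-2})$, yet the best memoryless
tolerance becomes $\Theta(1/(\ell L))$ for every fixed radius $k\ge4$. On the original tree, if nearby problems carry distinct names
chosen by an adversary from a set of size $q$, then radius $(\frac12+o(1))\log^*q$ is necessary and sufficient for a memoryless
curriculum to reach order $L^{-1}$. Our curricula store a sample's direction in its position, and use the pass rates to force the
prover to let their jumps through. Reading the pass rates is necessary: for $\ell=3$, memoryless curricula of fixed radius that
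ignore them tolerate only $O(L^{-3/2})$.
\end{abstract}

\noindent\textbf{Keywords:} self-play, curriculum learning, forgetting, symmetry breaking

\section{Introduction}

A self-play theorem prover produces its own training set. In systems such as STP \citep{dong}, a curriculum varies earlier
problems, the variants are selected by the prover's pass rates, and the prover is retrained on the selection. Retraining promises
accuracy only on the current problems, up to a training error $\epsilon$, and anything else may be lost. The tolerance of a
curriculum is the threshold for $\epsilon$ below which the set of solved problems must still grow.

\citet{chenli} placed this loop on a graph of problems. Their argument shows that a reversible random walk tolerates every error
below its spectral gap $\lambda_0$. \citet{jiang} studied the class $\cP(k)$ of memoryless, time-homogeneous curricula that see an
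anonymous ball of radius $k$ with its pass rates. On the subdivided tree $T_3^{(L)}$, for fixed $k$, no rule of this class beats the
order $\lambda_0\asymp L^{-2}$, whereas the non-backtracking walk, which stores one parent per sample, tolerates
$1-2^{-1/L}\asymp L^{-1}$. Jiang explains the difference by direction: the parent tells the curriculum which way is outward, and a
local view does not. The third open question of that paper is whether the best tolerance in $\cP(k)$ is of order $\lambda_0$ on
every graph of bounded degree. We ask how far the limitation on memoryless curricula extends.
\begin{center}
\begin{minipage}{0.86\linewidth}
\centering\itshape
Can a curriculum that remembers nothing, on a graph that nowhere shows the way out, tolerate the same order of training error as a
curriculum with memory?
\end{minipage}
\end{center}
It can, in two settings close to Jiang's (Table~\ref{tab:main}). In the first we keep the class $\cP(k)$ and attach a leaf to
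every $\ell$-th vertex of each subdivided edge. Every such edge can still be reversed by an automorphism, and the spectral gap is
still $O(L^{-2})$. The best memoryless tolerance on this tree $G_{L,\ell}$ is $\Theta(1/(\ell L))$ (Theorem~\ref{thm:marks}), which
answers Jiang's question in the negative. In the second setting we keep the tree $T_3^{(L)}$ and let the curriculum read the names
of the problems in its view. Even for adversarial names, a very slowly growing radius gives order $L^{-1}$, and we determine this
radius to leading order (Theorem~\ref{thm:names}).

\begin{table}[t]
\centering\small
\caption{\textbf{Best tolerances for fixed radius $k$,} without replay and from the fixed start $o$. Here $\ell\ge3$ is odd, and
names are chosen adversarially from a set of size $q$.}\label{tab:main}
\smallskip
\begin{tabular}{@{}llll@{}}
\toprule
Graph & Curricula & Tolerance & Source\\
\midrule
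$T_3^{(L)}$ & $\cP(k)$ & $\Theta(L^{-2})$ & \citet{jiang}\\
$T_3^{(L)}$ & non-backtracking walk & $1-2^{-1/L}$ & \citet{jiang}\\
\midrule
$G_{L,\ell}$ & $\cP(k)$, $k\ge4$ & $\Theta(1/(\ell L))$ & Thm~\ref{thm:marks}\\
$T_3^{(L)}$ with names & memoryless, radius $\frac12\log^*q+O(1)$ & $\Omega(L^{-1})$ & Thm~\ref{thm:names}(a)\\
$T_3^{(L)}$ with names & memoryless, radius $k$ & $O\big(1/(L\min\{L,\log^{(2k)}q\})\big)$ & Thm~\ref{thm:names}(b)\\
$G_{L,3}$ & success-blind rules of $\cP(k)$ & $O(L^{-3/2})$ & Thm~\ref{thm:blind}\\
\bottomrule
\end{tabular}
\end{table}

The mechanism is that a sample on a tree need not know where outward is. It only has to keep going the way it was going, and this
one bit can be stored in the vertex that it occupies. We divide the vertices of each path into two interleaved lanes, one for each
direction. To stay in its lane a sample must jump over the other lane, and a forgetful prover can make every such jump fail at no
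cost. So the curriculum waits, and sends a small part of its mass to the neighbouring problems. The prover must either learn these
problems, which clears the way, or count them as training error.

Our contributions are as follows. First, we determine the order of the memoryless tolerance on a family of trees of maximum degree
$3$, on which it ranges from $L^{-2}$ to $L^{-1}$. Second, we find the radius at which names replace memory, which ties the
tolerance of self-play to the $\log^*$ threshold of distributed symmetry breaking. Third, we show that adapting to the current
prover can raise the tolerance of memoryless curricula by a polynomial factor at constant radius (Theorem~\ref{thm:blind}), although
on $T_3^{(L)}$ it gains at most a constant. The proofs rest on a growth criterion and a stall criterion that hold on all graphs of
bounded degree (Propositions~\ref{prop:probe} and~\ref{prop:stall}).

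\subsection{Related work}

\paragraph{Growth theory of self-play.}
The model is due to \citet{chenli}. The tolerances, the class $\cP(k)$ and the use of $T_3^{(L)}$ are due to \citet{jiang}, the
closest earlier work. We borrow two ideas from its proofs. The knowledge is bounded below through the largest point mass of the
training distribution, and a prover that shows constant pass rates on a bare path forces a symmetric step. Jiang's uniform stall
confines the mass to the three paths at the start vertex, along which it diffuses. On our instances the mass can cross a path
quickly, so our stalling prover follows it through the tree.

\paragraph{Lifted walks and oblivious agents.}
Adding a direction to the state is a standard way to overcome diffusion \citep{dhn,clp,alon}. Our lanes embed such a lift into the
graph itself. Replacing an agent's memory by features of its surroundings is familiar in distributed computing. The features used
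there include port numbers chosen by the designer \citep{czyzowicz}, entry ports together with writable nodes \citep{inoue}, and the
relative positions of several robots \citep{diluna}. A sample in our model has no entry port, writes nothing and sees no other
sample, and an adversary decides which of its moves succeed.

\paragraph{Symmetry breaking.}
Colouring a directed cycle with a constant number of colours takes $\frac12\log^*q+O(1)$ rounds \citep{cole,linial,rybicki}.
Theorem~\ref{thm:names} uses the Cole--Vishkin algorithm, and a Ramsey argument in the manner of \citet{linial} and
\citet{naor}. What is new is the reduction in both directions between symmetry breaking and tolerance to forgetting.

\section{Model and preliminaries}

Problems are the vertices of a connected graph $G=(V,E)$ of bounded degree with a start vertex $o$. We write $B(x,r)$ and $B(H,r)$
for the vertices within distance $r$ of a vertex $x$ or a set $H$, and $b(r)=\sup_x|B(x,r)|$. Fix $p\in(0,1)$. A \emph{profile} is a
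function $s:V\to[0,1]$ with $|s(x)-s(y)|\le p/2$ on every edge. A vertex is \emph{known} if $s(x)\ge p$ and \emph{fails} if
$s(x)<p/2$. For $K\subseteq V$ the profile $s^K$ equals $p$ on $K$, $p/2$ on $B(K,1)\setminus K$ and $0$ elsewhere.

\begin{definition}[Memoryless rules]
A \emph{local rule of radius $k\ge1$} assigns to each profile $s$ a stochastic kernel $\cC^s$ such that $\cC^s(x,\cdot)$ is supported on
$B(x,k)$ and depends only on $x$ and on the restriction of $s$ to $B(x,k)$. Its \emph{flat kernel} $P^\flat$ is $\cC^s$ for $s\equiv p$.
The rule is \emph{success-blind} if $\cC^s$ does not depend on $s$. It belongs to $\cP(k)$ if it is \emph{equivariant}: every
isomorphism between two rooted balls of radius $k$ that preserves pass rates carries one proposal law to the other.
\end{definition}

In round $t$ the prover has a profile $s_t$ and knowledge $K_t=\{s_t\ge p\}$. Proposals that fail are rejected. With
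$P_t(x,y)=\cC^{s_t}(x,y)\mathbf 1[s_t(y)\ge p/2]$, the training distributions are
\[
D_t=\mu_t/\|\mu_t\|,\qquad \mu_t=D_0P_0\cdots P_{t-1},
\]
where $\|\mu\|$ is the total mass. There is no replay, and $D_0=\delta_o$ unless stated otherwise. In all our results $\|\mu_t\|>0$
for every $t$, so every round is defined.

\begin{definition}[Tolerances; \citealp{jiang}]
A sequence $(s_t)$ is \emph{admissible at level} $\epsilon\in[0,1)$ if $D_t(K_t)\ge1-\epsilon$ for all $t$. We write $\ediv(\cC)$ for
the supremum of the levels at which all admissible sequences have $|K_t|\to\infty$, and $\ebdd(\cC)$ for the infimum of the levels at
which one of them has $\sup_t|K_t|<\infty$. With $\sup\emptyset=0$ and $\inf\emptyset=1$, always $\ediv\le\ebdd$.
\end{definition}

\paragraph{Instances.} The tree $T_3^{(L)}$ arises from the $3$-regular tree by turning each edge into a path $z_0,\dots,z_L$, called
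an \emph{arm}. The original vertices are the \emph{branch vertices}, and $o$ is one of them. For a divisor $\ell\ge3$ of $L$, the tree
$G_{L,\ell}$ has in addition one leaf attached to each of $z_\ell,z_{2\ell},\dots,z_{L-\ell}$ on every arm. These leaves count as part
of the arm. The vertices of degree $3$ are the \emph{landmarks}. Thus $G_{L,L}=T_3^{(L)}$, and the automorphisms of $G_{L,\ell}$ act
transitively on directed arms.

\begin{definition}[Names]
A \emph{$q$-naming} of $T_3^{(L)}$ gives each vertex a name in $[q]=\{1,\dots,q\}$ so that vertices at distance $1$ or $2$ have different
names. A \emph{named rule} of radius $k$ is defined like a rule of $\cP(k)$, except that it also sees the names in the ball, and
equivariance is required only for isomorphisms that preserve them. The rule is fixed before the naming.
\end{definition}

We put $\log^{(0)}q=q$ and $\log^{(j+1)}q=\max\{1,\log_2\log^{(j)}q\}$, and $\log^*q$ is the least $j$ with $\log^{(j)}q=1$. The
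spectral gap $\lambda_0$ is one minus the norm of the simple random walk on $\ell^2(\deg)$. The following result is our point of
comparison, and the proofs do not use it.

\setcounter{theorem}{-1}
\begin{theorem}[\citealp{jiang}, Theorems 2 and 3]\label{thm:jiang}
On $T_3^{(L)}$ with $L\ge10^5k$, every $\cC\in\cP(k)$ has $\ebdd(\cC)\le6\cdot10^{31}k^5/L^2$. For every $L$, the non-backtracking
curriculum has $\ediv=\ebdd=1-2^{-1/L}$.
\end{theorem}

\section{Main results}

\subsection{Landmarks}

\begin{theorem}[Memoryless tolerance with landmarks]\label{thm:marks}
Let $\ell\ge3$ be an odd divisor of $L$, and let $G=G_{L,\ell}$.
\begin{enumerate}[label=(\alph*)]
\item There is a rule in $\cP(4)$ for which, from every $D_0$, every sequence admissible at level $\epsilon$ satisfies
\[
|K_t|\ \ge\ \tfrac12(1-\epsilon)^{t+1}\exp\Big(\frac{t}{17600\,\ell L}\Big)\qquad\text{for all }t\ge0 .
\]
\item For every $k\ge1$, every $\cC\in\cP(k)$ has $\ebdd(\cC)\le40k^2/(\ell L)$.
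\item $\lambda_0\le7/L^2$.
\end{enumerate}
Consequently, for every $k\ge4$,
\[
\frac1{18000\,\ell L}\ \le\ \sup_{\cC\in\cP(k)}\ediv(\cC)\ \le\ \sup_{\cC\in\cP(k)}\ebdd(\cC)\ \le\ \frac{40k^2}{\ell L}.
\]
\end{theorem}

The best memoryless tolerance exceeds the spectral gap by a factor $\Omega(L/\ell)$, the number of landmarks per arm. So the answer
to Jiang's third question is no for every $k\ge4$, already on trees of maximum degree $3$. For $\ell=3$ the tolerance has the order
that one stored parent gives on $T_3^{(L)}$. For $1\ll\ell\ll L$, adding a vanishing fraction of vertices is enough to break the bound
of Theorem~\ref{thm:jiang}.

The proof of (b) uses equivariance only at vertices farther than $k$ from every landmark. It therefore remains valid if each landmark
is a signpost that shows the way to $o$. For fixed $k$, such signposts are better than identical unoriented leaves by at most a
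constant factor. The rule in (a) reads at most $22$ pass rates per proposal, a fraction at least $1-\epsilon$ of its proposals is kept,
and it depends on $L$ and $\ell$ only through one probability.

\subsection{Names}

\begin{theorem}[The radius at which names replace memory]\label{thm:names}
There are absolute constants $c,C>0$ such that the following hold on $T_3^{(L)}$ for all $q\ge10$ and $L\ge16$.
\begin{enumerate}[label=(\alph*)]
\item Some named rule of radius at most $\frac12\log^*q+C$ has $\ediv\ge c/L$ under every $q$-naming. It proposes, and reads pass
rates, only within distance $16$.
\item For every named rule of radius $k$ there is a $q$-naming under which
\[
\ebdd\ \le\ \frac{400k^2}{L\cdot\min\{L,\log^{(2k)}q\}}.
\]
\end{enumerate}
\end{theorem}

Fix any $c'>0$. By (b), a rule that tolerates $c'/L$ under all namings, for some $L>400k^2/c'$, has $\log^{(2k)}q\le400k^2/c'$.
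Hence $k\ge(\frac12-o(1))\log^*q$ as $q\to\infty$, which matches (a). This describes how far the anonymity assumption of
Theorem~\ref{thm:jiang} can be relaxed. For fixed $k$ the order $L^{-2}$ survives adversarial names when $\log^{(2k)}q\ge L$, and it
fails for every naming once $k\ge\frac12\log^*q+C$.

\subsection{Pass rates}

\begin{theorem}[Success-blind rules]\label{thm:blind}
For every $k$ there is $C_k$ such that, for every multiple $L$ of $3$, every success-blind $\cC\in\cP(k)$ on $G_{L,3}$ has
$\ebdd(\cC)\le C_kL^{-3/2}$.
\end{theorem}

By Theorem~\ref{thm:marks}(a), reading the pass rates therefore gains a factor $\Omega_k(\sqrt L)$ on $G_{L,3}$. On $T_3^{(L)}$ the
success-blind lazy random walk already attains the best order in $\cP(k)$ \citep{jiang}. Neither landmarks nor pass rates give
order $L^{-1}$ alone, and together they do.

\section{Technical overview}

\subsection{Growth}

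\paragraph{Lanes.} Between consecutive landmarks $u$ and $v$ at odd distance, every vertex of degree $2$ is at odd distance from
exactly one of them. We read ``odd distance from $u$'' as ``travelling from $u$ to $v$''. A sample that sees no landmark steps by
$\pm2$. This step is symmetric, as equivariance demands, but it preserves the bit. A sample that sees a landmark can read the bit: it
is turned back at $u$ and sent onward at $v$. Each segment takes about $\ell^2$ steps and none is ever retraced, so an arm takes about
$\ell L$ steps. With names, a local colouring supplies the lanes (Appendix~\ref{app:lanes}).

\paragraph{Probes.} The prover can reject any jump of length at least $2$ by knowing only the current support. Our rule jumps only if
no nearby vertex fails. Otherwise it stays, and sends a fraction $\eta$ of its mass to each vertex closer than the nearest failure. In
the next round either the nearest failure has receded, or one of these probes is unknown and is dropped. The probes that survive may
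be in the wrong lane, and the prover controls how often that happens. We handle this by raising a supersolution of the lane walk to a
small power, so that the gain from a misplaced probe is small compared with the loss from a dropped one. Every point mass then decays
exponentially against every prover (Appendix~\ref{app:probe}).

\subsection{Stalls}

\paragraph{Protecting the heavy problems.} The stalling prover keeps the pass rates constant around the heaviest problems, and forgets
at random elsewhere. The remaining mass is spread thinly, so its training error concentrates around the mean. If forgetting destroys
mass faster than the flat kernel disperses a point mass, then almost all mass descends from problems that were recently protected, and
a bounded set carries it (Proposition~\ref{prop:stall}). On our trees a flat kernel of speed $v$ can therefore be stalled at error
$O(v/L)$. Long stretches without outward drift limit the speed. They come from symmetry in Theorem~\ref{thm:marks} and from Ramsey
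theory in Theorem~\ref{thm:names}.

\paragraph{Gates.} A fast success-blind rule on $G_{L,3}$ must have lanes that it rarely leaves. The prover then forgets short
intervals, with each end in the lane that leads away from the interval. Approaching mass usually skips the end and lands inside, where
it is rejected before it enters the training distribution. Mass is thus destroyed at little training error (Appendix~\ref{app:blind}).

\section{Conclusion}

The $L^{-2}$ barrier for memoryless self-play rests on the local symmetry of a bare path. Unoriented landmarks or adversarial names
let a sample's position hold the bit that a stored parent would hold, and pass-rate feedback protects that bit from the prover.

Three questions remain. The first is the exact constant: our rules lose a large constant factor against the non-backtracking walk, and
we do not know whether some loss is forced. The second is whether the exponent $3/2$ in Theorem~\ref{thm:blind} can be raised to $2$.
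The third is whether there are graphs on which bounded memory changes the order of the tolerance even when problems have names.

\appendix
\counterwithin{theorem}{section}

\section{Probing: a growth criterion}\label{app:probe}

This appendix turns a kernel with long jumps into a memoryless rule that works against every prover. Let $J$ be a stochastic kernel
of \emph{range} $r\ge1$, meaning that $J(x,\cdot)$ is supported on $B(x,r)$, and let $b\ge b(r)$. Under a profile, the
\emph{clearance} $\rho(x)$ is the minimum of $r+1$ and the distance from $x$ to the nearest failing vertex.

\begin{definition}[Probing rule]
For $0<\eta\le1/b$, the rule $\mathrm{Probe}(J,\eta)$ acts at $x$ as follows.
\begin{itemize}
\item \emph{Jump.} If $\rho(x)=r+1$, it proposes from $J(x,\cdot)$.
\item \emph{Wait.} If $\rho(x)\le r$ and $x$ is known, it proposes each vertex of $B(x,\rho(x)-1)\setminus\{x\}$ with probability
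$\eta$, and $x$ with the remaining probability, which is at least $\eta$.
\item \emph{Drop.} If $\rho(x)\le r$ and $x$ is not known, it proposes a uniform failing vertex of $B(x,r)$. This discards the sample.
\end{itemize}
\end{definition}

If $J$ is computed equivariantly from the ball of radius $k\ge r$, with or without names, then so is $\mathrm{Probe}(J,\eta)$.

\begin{proposition}[Growth criterion]\label{prop:probe}
Let $\delta\in(0,1)$ and $A\ge1$. Suppose that for every $z\in V$ there is a function $\phi:V\to(0,\infty)$ with
\[
J\phi\le(1-\delta)\phi,\qquad \phi(y)\le A\phi(x)\ \text{ if }\dist(x,y)\le r,\qquad \sup\phi\le A\phi(z).
\]
Then for a suitable $\eta=\eta(\delta,A,b,r)$ and every $D_0$, every sequence admissible at level $\epsilon$ for
$\mathrm{Probe}(J,\eta)$ satisfies
\[
|K_t|\ \ge\ \tfrac12(1-\epsilon)^{t+1}\exp\Big(\frac{\delta t}{8b(r+2)^2\ln(eA)}\Big).
\]
\end{proposition}

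\begin{proof}
Put
\[
\kappa=\frac1{2b(r+2)},\qquad \alpha=\frac{\kappa}{2\ln(eA)},\qquad \eta=\alpha\delta,\qquad \gamma=\frac\eta{r+2}.
\]
Then $b\eta\le1$ and $b\eta\kappa=\gamma/2$. Since $\gamma(r+1)\le\alpha$,
\begin{equation}\label{eq:ratio}
A^\alpha e^{\gamma(r+1)}\le e^{\kappa/2}\le1+\kappa .
\end{equation}
Fix $z$ and its function $\phi$, and let $\rho_t$ be the clearance under $s_t$. Let $\psi_t(x)=0$ if the rule drops at $x$ in round $t$,
and $\psi_t(x)=\phi(x)^\alpha e^{-\gamma\rho_t(x)}$ otherwise. We claim that
\begin{equation}\label{eq:super}
P_t\psi_{t+1}\le e^{-\gamma/2}\psi_t .
\end{equation}
If the rule drops at $x$, both sides vanish there. If it jumps, Jensen's inequality gives
\[
P_t\psi_{t+1}(x)\le(J\phi(x))^\alpha\le e^{-\eta}\phi(x)^\alpha=e^{-\gamma}\psi_t(x).
\]
Suppose that it waits, and put $w=\phi(x)^\alpha e^{-\gamma\rho_{t+1}(x)}$. Then $\psi_{t+1}(x)\le w$, and $\psi_{t+1}\le(1+\kappa)w$ on
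$B(x,r)$ by \eqref{eq:ratio}. The proposal differs from $x$ with probability at most $b\eta$.

\emph{Case $\rho_{t+1}(x)>\rho_t(x)$.} Here $w\le e^{-\gamma}\psi_t(x)$, so
$P_t\psi_{t+1}(x)\le(1+b\eta\kappa)w\le e^{-\gamma/2}\psi_t(x)$.

\emph{Case $\rho_{t+1}(x)\le\rho_t(x)$.} Some vertex of $B(x,\rho_t(x))$ fails in round $t+1$. It equals or is adjacent to a vertex
$y\in B(x,\rho_t(x)-1)$. Then $s_{t+1}(y)<p$ and $\rho_{t+1}(y)\le1$, so $\psi_{t+1}(y)=0$. The vertex $y$ is proposed with probability
at least $\eta$, and $w\le e^{\gamma r}\psi_t(x)$. Hence
\[
P_t\psi_{t+1}(x)\le(1-\eta+b\eta\kappa)w\le e^{-\gamma(r+2)+\gamma/2+\gamma r}\psi_t(x)\le e^{-\gamma/2}\psi_t(x).
\]

This proves \eqref{eq:super}, and so $\sum_x\mu_t(x)\psi_t(x)\le e^{-\gamma t/2}A^\alpha\phi(z)^\alpha$. If $z\in K_t$, then
$\psi_t(z)\ge\phi(z)^\alpha e^{-\gamma(r+1)}$, and \eqref{eq:ratio} gives $\mu_t(z)\le2e^{-\gamma t/2}$. Every proposal from a known
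vertex is kept, so $\|\mu_{t+1}\|\ge\mu_t(K_t)\ge(1-\epsilon)\|\mu_t\|$. Therefore
$(1-\epsilon)^{t+1}\le\mu_t(K_t)\le2e^{-\gamma t/2}|K_t|$, which is the stated bound.
\end{proof}

\section{Lanes: proofs of Theorems~\ref{thm:marks}(a),(c) and~\ref{thm:names}(a)}\label{app:lanes}

\paragraph{Roadmap.} Lemma~\ref{lem:lanes} verifies the growth criterion for any kernel that passes through the arms without
backtracking. We then build such a kernel from landmarks and from names.

\medskip
A directed arm $e$ has two \emph{successors} $e',e''$, the directed arms other than its reversal that leave its head. A kernel $J$ on
$G_{L,\ell}$ \emph{has lanes with exit time $M$} if there are pairwise disjoint sets $V_e$, each consisting of vertices of degree $2$
of the arm $e$, such that:
\begin{itemize}
\item for $x\in V_e$, the law $J(x,\cdot)$ is supported on $V_e\cup V_{e'}\cup V_{e''}$, and $J(x,V_{e'})=J(x,V_{e''})$;
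\item for $x\in V_e$, the expected number $u(x)$ of steps needed to leave $V_e$ is at most $M$;
\item from a vertex $x$ in no lane, $J$ moves in one step into lanes of the arms that contain $x$.
\end{itemize}

\begin{lemma}[Lanes give growth]\label{lem:lanes}
If $J$ has range $r\le L$ and lanes with exit time $M$, then the hypothesis of Proposition~\ref{prop:probe} holds with $A=9$ and
$\delta=1/(5M)$. Hence the probing rule has $|K_t|\ge\frac12(1-\epsilon)^{t+1}\exp\big(t/(128\,b(r+2)^2M)\big)$.
\end{lemma}

\begin{proof}
Given $z$, let $z_*$ be an end of an arm that contains $z$. If the head of $e$ is at distance $jL$ from $z_*$, put $g(e)=(3/4)^j$ when
$e$ points away from $z_*$, and $g(e)=3(3/4)^j$ when it points towards $z_*$. The ratio of $\frac12(g(e')+g(e''))$ to $g(e)$ is $3/4$ in
the first case. In the second case it is $\frac16(4+\frac34)=\frac{19}{24}$ for $j\ge1$ and $1/4$ for $j=0$. So it is always at most
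$4/5$.

For $x\in V_e$ put $\phi(x)=g(e)\big(\frac45+\frac{u(x)}{5M}\big)\le g(e)$. Since $\sum_{y\in V_e}J(x,y)u(y)=u(x)-1$,
\[
J\phi(x)\le g(e)\Big(\frac45J(x,V_e)+\frac{u(x)-1}{5M}\Big)+\frac45g(e)\big(1-J(x,V_e)\big)=\phi(x)-\frac{g(e)}{5M}\le(1-\delta)\phi(x).
\]
For $x$ in no lane put $\phi(x)=\frac54J\phi(x)$. The same inequality holds there because $\delta\le1/5$.

Let $d(x)\ge1$ be the least $d$ such that $x$ lies in an arm whose far end is at distance $dL$ from $z_*$. The ratio
$\phi(x)/(3/4)^{d(x)}$ lies in $[4/5,4]$ on the lanes, and therefore in $[3/4,5]$ everywhere. We have $d(z)=1$, and $d$ changes by at most
$1$ within distance $r\le L$. So both remaining conditions hold with $A=9>5\cdot(4/3)^2$. Finally $40\ln(9e)<128$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:marks}(a)]
Define $J(x,\cdot)$ by the first line that applies.
\begin{enumerate}
\item From a landmark or a leaf, move to a uniform nearest vertex of degree $2$.
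\item From a vertex at distance $2$ from a landmark $v$, jump across $v$: move to a uniform neighbour of $v$ that has degree $2$ and is
at distance $3$ from $x$.
\item From a neighbour of a landmark, move two steps away from that landmark.
\item Otherwise move to one of the two vertices at distance $2$, uniformly.
\end{enumerate}
The landmark in line 2 is unique because $\ell$ is odd. The kernel has range $3$ and is computed equivariantly from $B(x,4)$.

Let $V_e$ consist of the vertices of degree $2$ of $e$ at odd distance from the preceding landmark in the direction of $e$. Since $\ell$
is odd, every vertex of degree $2$ lies in exactly one lane. Between two consecutive landmarks, $V_e$ has $h=(\ell-1)/2$ vertices, at
offsets $1,3,\dots,\ell-2$. On them $J$ is a simple random walk, reflected at the first one, until it reaches the last one. From there it
jumps to offset $1$ of the next segment, or of a uniform successor arm. This takes at most $(h-1)^2+1\le\ell^2/4$ steps in expectation.
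So $J$ has lanes with exit time $M=\ell L/4$. Apply Lemma~\ref{lem:lanes} with $r=3$ and $b=22$, for which
$128\,b(r+2)^2M=17600\,\ell L$. The knowledge thus diverges whenever $\epsilon<1-e^{-1/(17600\ell L)}$, and this threshold exceeds
$1/(18000\,\ell L)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:marks}(c)]
On one arm let $f$ equal $\min\{i,L-i\}$ at $z_i$ and at its leaf, if it has one, and let $f=0$ elsewhere. The sum of $(f(x)-f(y))^2$
over the edges is at most $L$, and $\sum_x\deg(x)f(x)^2\ge(L^3-L)/6$. The Rayleigh quotient gives $\lambda_0\le6/(L^2-1)\le7/L^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:names}(a)]
We use the colour reduction of \citet{cole} in the following form. There are an integer $h$ with $2h\le\log^*q+O(1)$ and a map
$F:[q+2]^{2h+1}\to[6]$ such that $F(a_0,\dots,a_{2h})\ne F(a_1,\dots,a_{2h+1})$ whenever $a_i\ne a_{i+1}$ for all $i$.

Let $e=(z_0,\dots,z_L)$ be a directed arm. Extend its sequence of names beyond each end by $q+1,q+2,q+1,\dots$, and let $c_e(z_i)$ be
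the value of $F$ on the window centred at $z_i$. Adjacent vertices get different values. For $0<i<L$, say that $z_i$ \emph{prefers} $e$
if $z_{i+1}$ has a larger name than $z_{i-1}$. These two names differ, so $z_i$ prefers exactly one direction of its arm. A vertex $z_i$
that prefers $e$ \emph{dissents} if both its neighbours have degree $2$ and prefer $e$, and $c_e(z_i)<c_e(z_{i+1})$. Each vertex of degree
$2$ joins the lane of the direction that it prefers, unless it dissents, in which case it joins the opposite lane.

Any eight consecutive vertices of degree $2$ meet both lanes. Indeed, if two adjacent ones prefer opposite directions, then neither
dissents. Otherwise all eight prefer the same $e$. The values of $c_e$ on the last seven cannot be strictly monotone, so among the
middle six vertices one dissents and one does not.

Let $J$ move from $x\in V_e$ to the next vertex of $V_e$ along $e$. If there is none, it moves to the first vertex of the lane of a
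uniform successor. From a branch vertex it moves to a uniform neighbour. Then $J$ has range $16$ and lanes with exit time $L$, and it is
computed equivariantly from the named ball of radius $h+O(1)$. Lemma~\ref{lem:lanes} applies with $r=16$ and an absolute constant $b$,
so $\eta$ does not depend on the naming, and $\ediv\ge c/L$.
\end{proof}

\section{Random forgetting: proofs of Theorems~\ref{thm:marks}(b) and~\ref{thm:names}(b)}\label{app:stall}

\paragraph{Roadmap.} Proposition~\ref{prop:stall} converts a random pattern of forgetting into a deterministic stalling prover.
Lemma~\ref{lem:speed} applies it to rules with a slow flat kernel, and Lemma~\ref{lem:brake} bounds the speed.

\subsection{A stall criterion}

Fix a local rule of radius $k$. A \emph{scheme of length $T$} is a random sequence $X_0,\dots,X_{T-1}$ of subsets of $V$ such that, for
some $R$, its restrictions to any two sets at distance more than $R$ are independent. For $K\subseteq V$, the \emph{$K$-run} from $x$
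follows the rule from $x$ under the profiles $s^{K\setminus X_t}$ and dies at its first rejected proposal. Let $S^K_t(x)$ be the
probability that it survives $t$ rounds, and put $S_t=S_t^V$. Let $E_t(x)$ be the probability that the $V$-run survives $t$ rounds and is
then in $X_t$. These probabilities include the randomness of the scheme.

\begin{proposition}[Stall criterion]\label{prop:stall}
Suppose that a scheme of length $T$ and a function $a:V\to(0,1]$ with finitely many values satisfy the following.
\begin{enumerate}[label=(S\arabic*)]
\item $E_t\le\epsilon_0S_t$ for all $t<T$, and $S_*:=\inf_xS_T(x)>0$.
\item $a(y)\le a(x)$ whenever $\cC^s(x,y)>0$ for some $s$. For every $x$ there is $y$ with $a(y)=a(x)$ and $(P^\flat)^T(x,y)\ge a(x)$.
\item $S_T^K(x)\le a(x)/8$ for all $x$ and $K$.
\end{enumerate}
Then $\ebdd\le\epsilon_0$.
\end{proposition}

\begin{proof}
Let $\epsilon\in(\epsilon_0,1)$, and let $a$ take $n$ values. Choose, in this order,
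\[
\zeta=\frac{(\epsilon-\epsilon_0)S_*}5,\quad d=kT+1,\quad \xi=\frac{\zeta^2}{4T\,b(R+2d)},\quad
N=\Big(\frac1\xi+n\Big)b\big(2d\lceil1/\zeta\rceil\big),\quad \Gamma=\frac{4N}{\min a},
\]
and an integer $j_0$ with $2^{-j_0}\Gamma\le\zeta$. The prover uses profiles $s^{K_t}$ and works in epochs of $T$ rounds. During an epoch,
the fate of the mass that starts at $x$ depends only on the sets $K_t\cap B(x,d)$.

We split the unnormalised training measure $\mu$ into \emph{cohorts} $\mu_c$, each of which evolves under the kernels $P_t$. A cohort is
born at one vertex $x$ at the start of an epoch. It has a birth mass $w_c>0$, a rate $a_c=a(x)$ and an age $j_c$, counted in epochs. We
maintain, at the start of every epoch,
\begin{equation}\label{eq:inv}
\sum_cU_c\le\Gamma,\qquad\text{where } U_c=\Big(\frac2{a_c}\Big)^{j_c}\frac{\|\mu_c\|}{w_c}.
\end{equation}
At time $0$ there is one cohort, with $U_c=1$.

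\emph{One epoch.} Let $H$ consist of the vertices with $\mu(x)\ge\xi\|\mu\|$, together with a heaviest vertex of each level set of $a$
that carries mass. For some integer $0\le i<\lceil1/\zeta\rceil$, the annulus $2di<\dist(\cdot,H)\le2d(i+1)$ has mass at most
$\zeta\|\mu\|$. Call $x$ \emph{inner} if $\dist(x,H)\le2di$ and \emph{outer} if $\dist(x,H)>2d(i+1)$. At most $N$ vertices are not outer.
At each of them that carries mass, remove this mass from its cohorts and make it a new cohort of age $0$. Call a cohort \emph{young} if
its age is at most $j_0$, and let $K$ be the $d$-neighbourhood of the support of the young cohorts. In round $t$ of the epoch the prover
knows
\[
K_t=K\setminus(X_t\setminus Y),\qquad Y=B\big(H,d(2i+1)\big),
\]
for a realisation of the scheme chosen below. Mass at an inner vertex then moves by $P^\flat$, is never rejected and stays in the
knowledge. Mass at an outer vertex performs the $K$-run, which for young mass coincides with the $V$-run. Each young cohort lies within
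distance $kTj_0$ of its birthplace, so $|K_t|\le(j_0+1)N\,b(kTj_0+d)$.

\emph{Old mass is small.} The vertices of $H$ are inner. So by (S2), on each level set $\{a=\alpha\}$ the largest point mass is
multiplied by at least $\alpha$ in every epoch. In particular $\|\mu\|$ stays positive, and $w_ca_c^{j_c}\le\|\mu\|$ for every cohort.
Hence $\|\mu_c\|\le2^{-j_c}U_c\|\mu\|$. By \eqref{eq:inv}, the cohorts that are not young have total mass at most $\zeta\|\mu\|$.

\emph{The invariant.} The cohorts from earlier epochs now lie on outer vertices, at which $a\le a_c$ by (S2). By (S3), the sum of their
terms $U_c$ after the epoch has expectation at most $\Gamma/4$. It is therefore at most $\Gamma/2$ with probability at least $1/2$. The new
cohorts contribute at most $2N/\min a=\Gamma/2$. So \eqref{eq:inv} is preserved with probability at least $1/2$.

\emph{Admissibility.} In round $t$ of the epoch we need $\Delta_t:=\mu_t(V\setminus K_t)-\epsilon\|\mu_t\|\le0$. By linearity,
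$\Delta_t=\sum_x\mu(x)\Delta_t(x)$, where $\Delta_t(x)\in[-1,1]$ is the contribution of a unit mass that starts the epoch at $x$. For inner
mass, $\Delta_t(x)=-\epsilon\le-5\zeta$. For young outer mass, (S1) gives $\E\Delta_t(x)=E_t(x)-\epsilon S_t(x)\le-5\zeta$. The remaining
mass is at most $2\zeta\|\mu\|$.

Outer vertices have mass below $\xi\|\mu\|$, and $\Delta_t(x)$ and $\Delta_t(x')$ are independent when $\dist(x,x')>R+2d$. So the
contribution of the young outer mass has variance at most $\xi\,b(R+2d)\|\mu\|^2$. By Chebyshev's inequality and a union bound, with
probability at least $3/4$ it exceeds its mean by at most $\zeta\|\mu\|$ in all $T$ rounds. Since $\zeta\le1/5$, on this event
\[
\Delta_t\le\big(-5\zeta(1-2\zeta)+2\zeta+\zeta\big)\|\mu\|\le0 .
\]
Some realisation therefore preserves \eqref{eq:inv} and is admissible throughout the epoch. The prover chooses one, and the induction
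continues.
\end{proof}

\subsection{Slow kernels}

From now on $G=G_{L,\ell}$ and $2k+2<L$. A ball of radius $jL$ has $O(L2^j)$ vertices, so
\[
\Sigma:=\sup_x\sum_y3^{-\dist(x,y)/L}<\infty .
\]
The \emph{arm scheme of rate} $\theta\in(0,1)$ selects each arm in each round independently with probability $\theta$, and $X_t$ is the
$(k+1)$-neighbourhood of the arms selected in round $t$. Every vertex is within distance $k+1$ of at most three arms, so it lies in $X_t$
with probability at most $3\theta$. If an arm is selected, every proposal from it is rejected.

A kernel has \emph{speed at most $v$} if its chain $(x_t)$ satisfies $\E\,\dist(x_0,x_T)\le vT+C$ for all $x_0$ and $T$, where $C\ge0$
depends on neither.

\begin{lemma}[Speed bounds tolerance]\label{lem:speed}
If $P^\flat$ has speed at most $v$, then $\ebdd\le4v/L$.
\end{lemma}

\begin{proof}
We may assume that $4v<L$. By Jensen's inequality,
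\[
\Sigma\,\max_y(P^\flat)^T(x_0,y)\ \ge\ \E\,3^{-\dist(x_0,x_T)/L}\ \ge\ 3^{-(vT+C)/L}.
\]
So (S2) holds for the constant $a=3^{-(vT+C)/L}/\Sigma$. Use the arm scheme with any rate $\theta>v\ln3/L$. Then
$S^K_T\le(1-\theta)^T$, which gives (S3) for large $T$. The set $X_t$ is independent of the first $t$ rounds, so $E_t\le3\theta S_t$. The
$V$-run survives if no arm near $B(x_0,kT+1)$ is ever selected, so $S_*>0$. Proposition~\ref{prop:stall} gives
$\ebdd\le3v\ln3/L\le4v/L$.
\end{proof}

Let $g$ be the ramp that equals $0$ on $(-\infty,0]$, $2u^2$ on $[0,\frac12]$, $1-2(1-u)^2$ on $[\frac12,1]$ and $1$ on $[1,\infty)$.
Then $0\le g'\le2$, the derivative $g'$ is $4$-Lipschitz, and
\begin{equation}\label{eq:ramp}
g(u+y)\le g(u)+g'(u)y+2y^2 .
\end{equation}
A \emph{brake} of length $n$ for a directed arm $e$ is a path $y_1,\dots,y_n$ along $e$ such that each $y_i$ is farther than $k$ from every
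landmark, and $P^\flat(y_i,\cdot)$ has mean displacement at most $0$ in the direction of $e$.

\begin{lemma}[Brakes bound speed]\label{lem:brake}
If every directed arm has $h\ge1$ disjoint brakes of length $n>2k$, then $P^\flat$ has speed at most $2k^2L/(h(n-2k)^2)$.
\end{lemma}

\begin{proof}
Put $w=n-2k$, and direct all arms away from a branch vertex nearest to $x_0$. To each of their brakes assign the function that equals
$g((i-k)/w)$ at $y_i$, $0$ on the part of the tree before the brake and $1$ on the part beyond it. This function is constant on
$B(y,k)$ for every $y$ outside the brake. From a vertex of the brake its expected increase is at most $2k^2/w^2$, by \eqref{eq:ramp}. The
brakes are disjoint, so the sum $f$ of these functions satisfies $P^\flat f\le f+2k^2/w^2$. Also $f(x_0)\le h$ and
$f(y)\ge h(\dist(x_0,y)/L-3)$. Hence $\E\,\dist(x_0,x_T)\le4L+2k^2LT/(hw^2)$.
\end{proof}

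The bounds of Theorems~\ref{thm:marks}(b) and~\ref{thm:names}(b) exceed $1$ when $2k+2\ge L$, so we may keep assuming $2k+2<L$. The speed
is always at most $k$.

\begin{proof}[Proof of Theorem~\ref{thm:marks}(b)]
By Lemma~\ref{lem:speed} it suffices to bound the speed by $10k^2/\ell$. This is immediate for $\ell<10k$. Otherwise, consider the
$n=\ell-2k-1$ vertices between two consecutive landmarks that are farther than $k$ from both. Their balls are paths, so equivariance under
reflection makes their flat steps symmetric. They form a brake for both directions, with $n-2k\ge\ell/2$. Lemma~\ref{lem:brake} with
$h=L/\ell$ bounds the speed by $8k^2/\ell$.
\end{proof}

The next lemma is the standard argument of \citet{linial}, and we include its proof.

\begin{lemma}[Monochromatic words]\label{lem:ramsey}
Let $n\ge1$ and $\log^{(2k)}q>2n$. For every $2$-colouring of the increasing $(2k+1)$-tuples from $[q]$, there is an increasing word of
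length $n+2k$ whose $n$ windows of length $2k+1$ all have the same colour.
\end{lemma}

\begin{proof}
Call a labelling of increasing $j$-tuples proper if $(a_1,\dots,a_j)$ and $(a_2,\dots,a_{j+1})$ have different labels whenever
$a_1<\dots<a_{j+1}$. Suppose that there is no such word. Label each $(2k+1)$-tuple by its colour and by the largest number of windows in a
monochromatic increasing word that ends with it. This labelling is proper and uses at most $2n$ labels. A proper labelling of $j$-tuples
with $M$ labels gives one of $(j-1)$-tuples with at most $2^M$ labels: assign to each tuple the set of labels of its extensions to the
right. After $2k$ such steps we have an injective labelling of $[q]$. So $\log^{(2k)}q\le2n$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:names}(b)]
Put $\Lambda=\min\{L,\log^{(2k)}q\}$. Under a fixed naming a named rule is a local rule, so it suffices to find a naming with speed at
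most $100k^2/\Lambda$. If $\Lambda<100k$, any naming will do. Otherwise let $n=\lfloor\Lambda/4\rfloor\ge\max\{25k,\Lambda/5\}$.

Write an increasing $(2k+1)$-tuple along a path with all pass rates $p$. Colour the tuple according to whether the rule at the centre has
nonnegative mean displacement towards the larger names. Lemma~\ref{lem:ramsey} gives a monochromatic word. Wherever this word is written
on consecutive vertices of degree $2$, its middle $n$ vertices form a brake for one direction. The reversed word gives a brake for the
other direction.

On each arm write $h=\lfloor L/(3n)\rfloor\ge L/(6n)$ copies of the word and $h$ copies of its reversal, giving each copy its own unused
vertex on either side. This takes $2h(n+2k+2)\le0.8L$ vertices of degree $2$, and different copies are at distance at least $3$. Each vertex
has at most $9$ others within distance $2$ and $q\ge10$, so the remaining vertices can be named greedily. Since $n-2k\ge0.9n$,
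Lemma~\ref{lem:brake} bounds the speed by $15k^2/n\le75k^2/\Lambda$.
\end{proof}

\section{Success-blind rules: proof of Theorem~\ref{thm:blind}}\label{app:blind}

Let $P$ be the kernel of a success-blind rule of $\cP(k)$ on $G_{L,3}$. Implicit constants depend only on $k$, and we may assume that $L$
is large in terms of $k$.

\paragraph{Roadmap.} We attach two numbers to $P$: a drift $m$ and a rate $\beta$ of leaving a lane. Lemma~\ref{lem:slow} treats small
$m$ and small $m/\beta$ through the speed. In the remaining case we add gates to the arm scheme. Lemma~\ref{lem:survival} then verifies (S2)
and (S3), and Lemmas~\ref{lem:age} and~\ref{lem:error} verify (S1).

\subsection{Drift and persistence}

On a directed arm, give $z_i$ and its leaf the \emph{position} $i$. Call a vertex \emph{central} if its position lies in $[k+1,L-k-1]$. By
equivariance, $P$ agrees at central vertices with one kernel on the \emph{line}, by which we mean $\mathbb Z$ with a leaf at every multiple
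of $3$. This kernel is invariant under $i\mapsto i+3$ and $i\mapsto-i$.

Let the \emph{sign} $\sigma$ be $0$, $1$ or $-1$ according as the position is $0$, $1$ or $2$ modulo $3$. Reflections negate it. Hence there
are $m$ and $\beta$ such that, for one step from a vertex of sign $\sigma$, the change of position $\Delta$ and the new sign $\sigma'$
satisfy
\[
\E\Delta=m\sigma,\qquad\E\sigma'=(1-\beta)\sigma .
\]
A nonzero sign changes with probability at most $\beta$. Replacing $\sigma$ by $-\sigma$ if necessary, we assume that $m\ge0$.

\begin{lemma}\label{lem:slow}
If $m\le L^{-1/2}$ or $m\le\beta L^{1/2}$, then $\ebdd=O(L^{-3/2})$.
\end{lemma}

\begin{proof}
Let $w=L-4k-2$, $F(i)=g((i-2k-1)/w)$ and $c\ge0$. Direct the arms as in Lemma~\ref{lem:brake}. To each arm assign the function that equals
$F(i)+c\sigma F'(i)$ at position $i$, $0$ before the arm and $1$ beyond it. This function is constant on $B(y,k)$ unless $y$ is a central
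vertex of the arm. From a central vertex, \eqref{eq:ramp} and the Lipschitz bound on $g'$ show that its expected increase is at most
\[
\sigma F'(i)(m-c\beta)+(2k^2+4ck)/w^2 .
\]
The sum of these functions differs from $\dist(x_0,\cdot)/L$ by a bounded amount, and $0\le F'\le2/w$. So $P$ has speed
$O(|m-c\beta|+(1+c)/L)$. Take $c=0$ if $m\le L^{-1/2}$, and $c=m/\beta\le L^{1/2}$ otherwise. In both cases the speed is $O(L^{-1/2})$, and
Lemma~\ref{lem:speed} applies.
\end{proof}

For the rest of the appendix we assume that
\begin{equation}\label{eq:fast}
1/m<L^{1/2}\qquad\text{and}\qquad\beta/m<L^{-1/2}.
\end{equation}

\subsection{The gate scheme}

A \emph{gate} is the set of vertices of an arm with positions in $[i,i']$, where $z_i$ has sign $-1$, $z_{i'}$ has sign $1$, and
$k<i'-i\le k+3$. This does not depend on the direction given to the arm. Its \emph{ends} are $z_i$ and $z_{i'}$, and its other vertices are
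\emph{inside} it. Steps have length at most $k$, so a path of $P$ cannot cross a gate without landing inside it. In the middle third of every
arm, fix $N=\Theta(L)$ gates at pairwise distance at least $2$. Put
\[
\tau=\lfloor L/(10k)\rfloor,\qquad\chi=\frac4{N\tau}=O(L^{-2}),\qquad\theta=L^{-2}.
\]
Each gate is an independent two-state Markov chain that is open in round $0$. From one round to the next, an open gate closes with
probability $\chi$, and a closed gate opens with probability $1/\tau$. We use two facts.
\begin{enumerate}[label=(G\arabic*)]
\item An open gate is closed $u$ rounds later with probability at most $\sum_{i<u}\chi(1-1/\tau)^i\le\chi\min\{u,\tau\}$.
\item From either state, a gate is closed $u\ge\tau$ rounds later with probability at least
$\frac{\chi\tau}{1+\chi\tau}(1-e^{-1})\ge2/N$.
\end{enumerate}
Let $X_t$ be the union of the closed gates and of the set forgotten by an independent arm scheme of rate $\theta$. Under
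$s^{V\setminus X_t}$, a vertex fails exactly when it is inside a closed gate or fails under the arm scheme alone.

The rule is success-blind, so we can generate the $V$-run from a chain $(x_t)$ with kernel $P$ that is independent of the scheme. Let $W_t$
be the conditional probability, given the chain, that the run survives $t$ rounds. It depends only on $x_0,\dots,x_t$, and $S_t=\E W_t$.
Shrinking $K$ only enlarges the failing set, so $S_t^K\le S_t$.

\begin{lemma}\label{lem:survival}
For all large $T$ there is a function $a$ that satisfies (S2) and (S3).
\end{lemma}

\begin{proof}
The automorphism group of $G_{L,3}$ preserves $P$ and has a finite number $n_0$ of orbits. Let $\omega(x)$ be the supremum of
$P^n(y,y')^{1/n}$ over all $n\ge1$, all $y$ that the chain can reach from $x$ (including $x$), and all $y'$ in the orbit of $y$. Then
$\omega$ is constant on orbits and does not increase along transitions. It is positive because every long path repeats an orbit. Put
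$a(x)=((1-\theta/2)\omega(x))^T$.

\emph{(S2).} There are finitely many orbits, so the supremum is approached with one fixed $y$. Choose $n$ and $y'$ with
$P^n(y,y')^{1/n}>(1-\theta/2)\omega(x)$. From $x$, go to $y$ and then repeat automorphic images of this $n$-step transition. Fill the last
fewer than $n$ steps with the beginning of one such transition. The endpoint can still reach the orbit of $y$, so it has the same value of
$\omega$ as $x$. It is reached with probability at least a constant, independent of $T$, times $P^n(y,y')^{T/n}$. This exceeds $a(x)$ for all
large $T$, uniformly over the finitely many orbits.

\emph{(S3).} Consider a stretch $x_{t_0},\dots,x_{t_1}$ of the chain whose endpoints are at distance $d>3L$. Since $k\tau\le L/10$, it crosses
at least $d/L-3$ whole arms after time $t_0+\tau$. Each gate of these arms must be open in a round in which the chain proposes a vertex
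inside it. By (G2), given the gate states in round $t_0$, this has probability at most
\[
(1-2/N)^{N(d/L-3)}\le27\cdot3^{-d/L}.
\]
The bound $27\cdot3^{-d/L}$ holds trivially for $d\le3L$. By the Markov property these bounds multiply over disjoint stretches.

Now cut $x_0,\dots,x_T$ after its last visit to the orbit of $x_0$, and repeat this with the remainder. We obtain at most $n_0$ stretches,
joined by single steps, each of which begins and ends in one orbit. There are at most $n_0(T+1)^{n_0}$ choices of cut times. For a stretch
of $n$ steps from $y$, summing over its endpoint $y'$ gives at most $\sum_{y'}\omega(x_0)^n\cdot27\cdot3^{-\dist(y,y')/L}\le27\Sigma\,\omega(x_0)^n$.
The arm scheme is survived with probability at most $(1-\theta)^T$. Therefore
\[
S_T(x_0)\le(1-\theta)^T\,n_0\big(27\Sigma(T+1)\big)^{n_0}\,\omega(x_0)^{T-n_0},
\]
which is at most $a(x_0)/8$ for all large $T$.
\end{proof}

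If $x_t$ lies in a gate, let $t'<t$ be the last round with $x_{t'+1}$ inside that gate, with $t'=0$ if there is none, and put $u_t=t-t'$. If
$x_t$ lies in no gate, put $u_t=0$. For a surviving run, the gate was open $u_t$ rounds ago.

\begin{lemma}\label{lem:age}
For every $x_0$ and every $t\le2\tau$, $\E u_t=O(L^{1/2})$.
\end{lemma}

\begin{proof}
We have $u_t\le t$, so let $t\ge1$. If $x_t$ lies in a gate, then the whole path is within distance $L/5$ of it and hence central. We may
therefore bound probabilities for the chain on the line, uniformly over its start.

Let $j\ge0$. If $u_t>j+1$, then none of $x_{t-j},\dots,x_t$ is inside the gate. So $x_t$ is an end, and all these vertices lie on its side of
the gate. This implies the following event or its mirror image:
\[
\mathcal A_j=\{x_t\text{ has sign }-1\text{, and none of }x_{t-j},\dots,x_t\text{ has a larger position than }x_t\}.
\]
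These events decrease in $j$. Hence
\begin{equation}\label{eq:u}
\E u_t\le1+4\sup_{x_0}\sum_{j<t/2}\Pr(\mathcal A_j).
\end{equation}

\emph{Staying in the lane.} Let $q_j$ be the probability that the chain, started with sign $-1$, keeps this sign for $j$ steps and ends at a
maximum of its positions. By \eqref{eq:fast}, a step conditioned on keeping the sign has mean at most $-m+k\beta\le-m/2$. Let $(Y_i)$ be the
random walk from $0$ with this step law, and let $\nu$ be the first time at which it is negative. Reversing the order of the steps gives
$q_j\le\Pr(\nu>j)$. Since $Y_{\nu\wedge i}\ge-k$, optional stopping gives
\[
Q:=\sum_{j\ge0}q_j\le\E\nu\le2k/m .
\]

\emph{Leaving sign $0$.} From a vertex of sign $0$, the first nonzero sign occurs at a given time $i\ge1$ with probability at most $4/i$. To
see this, note that there are two types of vertices of sign $0$, landmarks and leaves, and one of the types is visited $n\ge i/2$ times
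before time $i$. Fix this type, and let $\pi$ be the probability of returning to it before the sign changes. The probability of exactly $n$
visits is at most $\pi^{n-1}(1-\pi)\le1/n\le2/i$. Given $n$ visits, the exit time is distributed as $Z+Z_1+\dots+Z_{n-1}$. Here the
$Z_l\ge1$ are i.i.d.\ excursion lengths, and the independent variable $Z$, the time before the first visit and after the last, has a law
that does not depend on $n$. These sums increase strictly, so at most one of them equals $i$. Summing over $n\ge i/2$ and over the two types
gives $4/i$.

\emph{Entering the lane.} We claim that the sign changes to $-1$ at a given time $i$ with probability at most $2\beta+4/i$. A change from
sign $1$ has probability at most $\beta$. A change that ends an initial stay at sign $0$ has probability at most $4/i$. Any other change ends
a stay at sign $0$ of some length $l\ge1$ that followed a nonzero sign at time $i-l-1$. By symmetry, the probability $\beta_l$ that a nonzero
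sign is followed by a stay of length exactly $l$ is the same for both signs, and $\sum_l\beta_l\le\beta$. This proves the claim.

On $\mathcal A_j$ with $j<t/2$, either the sign is $-1$ throughout $[t-j,t]$, or it last changed at some time $t-i>t/2$. So
$\Pr(\mathcal A_j)\le q_j+(2\beta+8/t)Q$. With \eqref{eq:u}, $2t\le L$ and \eqref{eq:fast},
\[
\E u_t\le1+4Q(9+\beta L)=O(1/m+\beta L/m)=O(L^{1/2}).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:error}
For every $T$, the gate scheme satisfies (S1) with $\epsilon_0=O(L^{-3/2})$, where the constant does not depend on $T$.
\end{lemma}

\begin{proof}
Condition on the chain and on survival for $t$ rounds. The arms selected in round $t$ are independent of this event. Each gate is
conditioned only on being open in certain earlier rounds. So the Markov property and (G1) give
\[
W_{t+1}\ge(1-3\theta-\chi\tau)W_t\qquad\text{and}\qquad E_t\le\E\big[W_t\big(3\theta+\chi\min\{u_t,\tau\}\big)\big].
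\]
The first inequality shows that $S_*>0$. Let $t_0=\max\{0,t-2\tau\}$. Since $3\theta+\chi\tau=O(1/L)$, it also gives $S_{t_0}=O(S_t)$. In the
second inequality $W_t\le W_{t_0}$, and $\min\{u_t,\tau\}$ is at most the value of $u$ computed from the path $x_{t_0},\dots,x_t$ alone. The
Markov property at time $t_0$ and Lemma~\ref{lem:age} now give
\[
E_t\le S_{t_0}\big(3\theta+O(\chi L^{1/2})\big)=O(L^{-3/2})\,S_t .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blind}]
If \eqref{eq:fast} fails, apply Lemma~\ref{lem:slow}. If it holds, Lemmas~\ref{lem:survival} and~\ref{lem:error} verify the hypotheses of
Proposition~\ref{prop:stall} with $\epsilon_0=O(L^{-3/2})$. Increasing $C_k$ covers the finitely many small values of $L$.
\end{proof}

\end{document}
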